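# Convex Forgetting and the Stability of Mixed Conventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players who best respond to a sample of past interactions can cycle around a mixed equilibrium when the sample comes from a finite window, yet settle when it is drawn with geometrically decaying weights. We ask which property of the weights is responsible, and find that it is convexity. Under every strictly convex forgetting curve, of finite or infinite length, long-run beliefs concentrate near the Nash equilibria of every finite zero-sum game. Convex curves are also exactly those that can be mixed with geometric weights without losing this property. For any other curve, an arbitrarily small admixture can leave exponentially little stationary mass near the unique equilibrium of a zero-sum game, even though that equilibrium is strict.

**JEL:** C72, C73

**Keywords:** learning in games, recency, forgetting curves, fictitious play, zero-sum games, stochastic stability

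## 1 Introduction

A convention is passed on through records of how others have behaved, and records fade. An archive may keep everything for ten years and then discard it. Word of mouth may lose a fixed fraction of its content every year. Human recall is often better described by a power law (Wixted and Ebbesen, 1991). We call the probability of consulting a record, as a function of its age, the *forgetting curve*.

The curve matters for which conventions can last. In Young (1993), players sample from a finite window of recent interactions. Aurell and Karreskog (2020) observe that this process cycles in Matching Pennies. They replace the window by geometric weights and call the result the Recency Weighted Sampler (RWS). In $2\times2$ games with a unique, completely mixed equilibrium, the RWS concentrates near an approximation of that equilibrium. They attribute the difference to the fact that the RWS never discards a record.

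The two curves differ in several ways, however. The geometric curve is infinitely long, it is strictly decreasing, and it makes beliefs a Markov chain. Which feature stabilizes mixed conventions? And which other sources of records could RWS players consult without losing stability?

We show that the answer lies in the curvature. A finite memory that fades out like $(1-s)^2$ stabilizes every zero-sum game, as does every power law. On the other hand, an infinite, strictly decreasing memory can fail even when it is arbitrarily close to a geometric one. A curve can be mixed safely with all geometric curves if and only if it is convex.

### 1.1 Related Literature

Fictitious play converges in zero-sum games (Robinson, 1951). In continuous time the duality gap decays exponentially along the best reply dynamic (Harris, 1998; Hofbauer and Sorin, 2006), and Hofbauer and Sandholm (2002) treat perturbed best replies. Geometric weights lead to the same differential equations, as in Benaïm, Hofbauer and Hopkins (2009) and Aurell and Karreskog (2020). These arguments use that the current belief is a sufficient state. For a general curve it is not, and the duality gap need not decrease. We know of no earlier characterization of the kind given here.

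Our Lyapunov functional is inspired by Levin and Nohel (1964), who study the scalar equation $\dot x(t)=-\int a(s)g(x(t-s))\,ds$. There too a convex kernel gives convergence, and a linear kernel allows periodic solutions. Their setting is scalar negative feedback. Ours is a multidimensional inclusion with rotational feedback, and our functional is built from regrets.

The passage from the mean dynamic to the stochastic process is a compactness argument in the spirit of Benaïm, Hofbauer and Sorin (2005). The last step of our converse compares the cost of entering a cycle with the cost of leaving it, as in Ellison (2000).

Zapechelnyuk (2008) and Schneider and Vodrahalli (2024) show that natural learning rules with a finite window have high regret. Those results concern one learner facing an adversary. Here both players follow the same rule in a fixed game.

### 1.2 Summary and Outline

Section 2 defines the process. Section 3 states the results for convex curves, the converse, and the characterization that follows. Section 4 discusses what remains open. All proofs are in the appendices.

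## 2 Sampling with a General Forgetting Curve

Let $G$ be a finite two-player game with strategy sets $S_1,S_2$ of sizes $m_1,m_2$. Write $\square(S)=\Delta(S_1)\times\Delta(S_2)$, and let $NE\subset\square(S)$ be the set of Nash equilibria. We identify pure strategies with unit vectors and use the maximum norm.

**Definition 1.** A *forgetting curve* is a nonincreasing, right-continuous function $w:[0,\infty)\to[0,\infty)$ with integral one. It is *strictly convex* if it is convex and is not affine on any interval where it is positive. A *blend* of $w$ is a curve
$$(1-\vartheta)\lambda e^{-\lambda s}+\vartheta w(s),\qquad 0<\vartheta<1,\quad\lambda>0 .$$

Under a blend, each record is drawn according to $w$ with probability $\vartheta$, and as in the RWS otherwise.

### 2.1 The Learning Process

Fix a memory scale $N\in\mathbb N$, a sample size $k\in\mathbb N$, an error probability $\varepsilon\in[0,1)$, and an initial history $(s_1(n),s_2(n))_{n<0}$. In period $n\ge0$ the sampling probabilities are
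$$p_i(n)=\sum_{\tau\ge1}\Big(\int_{(\tau-1)/N}^{\tau/N}w\Big)\,s_i(n-\tau).$$
Independently of her opponent, player $i$ makes $k$ independent draws from $p_{-i}(n)$. With probability $1-\varepsilon$ she plays a best reply to the sample, breaking ties uniformly. Otherwise she plays a uniformly random strategy.

The curve $e^{-s}$ gives the RWS with recency parameter $\beta=e^{-1/N}$. The curve $1_{[0,1)}$ gives Young's process, with sampling with replacement.

In general $p(n)$ is not a Markov chain. The whole history is a Feller chain on a compact space, so it has an invariant law. An *invariant distribution* $\mu$ is the distribution of $p(n)$ under any such law.

**Definition 2.** A curve is *stabilizing* if, for every finite zero-sum game and every $\eta>0$, there are $k_0$, $\varepsilon_0>0$ and $T$ such that
$$\mathbb P\big(\operatorname{dist}(p(n),NE)\ge\eta\big)\le e^{-N}$$
for all $k\ge k_0$, $\varepsilon\le\varepsilon_0$, $N\ge T$, $n\ge TN$ and all initial histories.

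The same bound then holds for every invariant distribution.

### 2.2 The Mean Dynamic

We measure time in units of $N$ periods. Let $a(t)$ be the profile played in period $\lfloor Nt\rfloor$, and set
$$x(t)=(w*a)(t):=\int_0^\infty w(s)\,a(t-s)\,ds .$$
Then $x(n/N)=p(n)$. For any function $a$ bounded by one, $w*a$ is Lipschitz with constant $2w(0)$. With long memory, large samples and rare errors, the limiting dynamic is
$$x=w*a,\qquad a(t)\in BR(x(t))\ \text{ for a.e. }t,\tag{1}$$
where $BR$ is the mixed best reply correspondence. For $w=e^{-s}$ this is the usual best reply dynamic.

### 2.3 A Cycle in Matching Pennies

It is not enough that records fade gradually. Take Matching Pennies, where player 1 wants to match, and the linear curve $w(s)=2(1-s)^+$. Let the profiles $(1,1),(1,2),(2,2),(2,1)$ be played in turn, each for time $1/4$.

Write $a_i$ and $x_i$ for the weights on strategy 1. Then $x_i$ has mean $1/2$, and $\dot x_i=2a_i-1$. So within each unit interval, $x_1>1/2$ exactly on $(1/4,3/4)$ and $x_2>1/2$ exactly on $(0,1/2)$. Both players are always best responding, and (1) cycles.

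## 3 Main Results

### 3.1 Convex Curves

Any strict convexity removes this cycle, and does the same in every zero-sum game.

**Theorem 3.** *Every strictly convex forgetting curve is stabilizing.*

After normalization, the theorem covers the power laws $(1+s)^{-\gamma}$ with $\gamma>1$, the curves $\exp(-s^\gamma)$ with $0<\gamma\le1$, and the finite memories $((1-s)^+)^\gamma$ with $\gamma>1$.

The proof rests on one identity. Let $r(t,s)\ge0$ be the players' total loss, against the beliefs $x(t)$, from repeating the actions of time $t-s$ instead of best responding. Along (1), in any zero-sum game,
$$\frac{d}{dt}\int_0^\infty r(t,s)\,(-w'(s))\,ds=-\int_0^\infty r(t,s)\,w''(ds).\tag{2}$$
Thus recency makes the functional on the left nonnegative, and convexity makes it decrease.

In $2\times2$ games the argument needs neither large samples nor rare errors.

**Theorem 4.** *Let $w$ be strictly convex, and let $G$ be a $2\times2$ game whose only Nash equilibrium is completely mixed. Fix any $k\ge1$ and $\varepsilon\in[0,1)$. The expected reply map has a unique fixed point $x^*$. There is $K>0$ such that for each $\eta>0$ there are $C$ and $T$ with*
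$$\mathbb P\big(\|p(n)-x^*\|\ge\eta\big)\le Ce^{-K\eta^2N}$$
*for all $N$, all $n\ge TN$ and all initial histories.*

For $w=e^{-s}$ this gives the concentration bound of Aurell and Karreskog (2020, Theorem 6). Our proof does not use theirs.

### 3.2 Non-Convex Curves

Identity (2) suggests that a game can feed a cycle if its regrets are concentrated at ages where $w''<0$. The next theorem shows that any failure of convexity can be exploited, and that the effect shows up in the invariant distribution.

**Theorem 5.** *Let $w$ be a forgetting curve that is not convex. Then $w$ has blends, with arbitrarily small $\vartheta$, for which the following holds. There are a finite zero-sum game with a unique Nash equilibrium $\hat x$, which is strict, and constants $\eta,c>0$, such that*
$$\mu\big(\|p-\hat x\|\le\eta\big)\le e^{-ckN}$$
*for all sufficiently large $k$ and $N$, for $\varepsilon=e^{-k}$, and for every invariant distribution $\mu$.*

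The equilibrium is the only minimal CURB (closed under rational behavior) block of this game. There is no conflict with results on concentration on such blocks, since they let $\varepsilon\to0$ with $k$ and $N$ fixed.

In the game, the players chase each other around a long circle of strategies. Payoffs between distant strategies use the concave part of $w$ to keep the chase going. A side track with slowly growing stakes leads from the equilibrium onto the circle, which makes the chase much easier to start than to stop.

### 3.3 The Characterization

**Theorem 6.** *A forgetting curve is convex if and only if all its blends are stabilizing.*

Indeed, blends of a convex curve are strictly convex, so Theorem 3 applies to them. Theorem 5 gives the converse. In particular, if a class of stabilizing curves contains the exponential curves and is closed under mixing, then all its members are convex.

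The blends cannot be left out of the statement.

**Proposition 7.** *There is a stabilizing curve that is not convex. Hence a mixture of two stabilizing curves need not be stabilizing.*

## 4 Conclusions and Outlook

The RWS stabilizes mixed conventions because its weights are strictly convex. Infinite memory and the Markov property of beliefs can both be given up. A modeler may use any strictly convex curve and may combine such curves freely. Every non-convex curve, including Young's window, can destroy stability when it supplies a tiny share of the records.

Several questions remain. We have not classified individual non-convex curves, and Proposition 7 shows that some are stabilizing. The games in Theorem 5 are large, and we have not tried to minimize their size or to find the full range of $\varepsilon$ for which the conclusion holds. Finally, (2) uses that both roles share one curve. It would be interesting to know which pairs of different curves are compatible.

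## Appendix A. Stabilizing Curves

### A.1 The Lyapunov Functional

Let $\mathcal K\subset\mathbb R^d$ be compact and convex, let $H:\mathcal K\to\mathbb R$ be continuous and convex, and let $[\cdot,\cdot]$ be an antisymmetric bilinear form on $\mathbb R^d$. Put
$$V(x)=\max_{a\in\mathcal K}\big([a,x]-H(a)\big),$$
and let $\mathcal B(x)$ be the closed convex set of maximizers. A *solution* is a measurable $a:(-\infty,0]\to\mathcal K$ such that $a(t)\in\mathcal B(x(t))$ a.e., where $x=w*a$.

Along a solution, $V(x(t))$ is Lipschitz. For a.e. $t$, the function $t'\mapsto V(x(t'))-[a(t),x(t')]$ is minimal at $t'=t$. Hence
$$\tfrac{d}{dt}V(x(t))=[a(t),\dot x(t)]\quad\text{a.e.}\tag{3}$$

**Lemma 8.** *If $w$ is strictly convex, every solution satisfies $x(t)\in\mathcal B(x(t))$ for all $t\le0$.*

*Proof.* Let $\psi$ be minus the right derivative of $w$, and let $\nu=w''$ on $(0,\infty)$. Then $\psi(s)=\nu((s,\infty))$ and $\int\psi=w(0)$. Also $\psi>0$ exactly where $w>0$, and all such ages lie in the support of $\nu$. Since $x(t)=\int_0^\infty\psi(s)\int_{t-s}^ta\,ds$,
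$$\dot x(t)=\int_0^\infty\psi(s)\big(a(t)-a(t-s)\big)\,ds\quad\text{a.e.}\tag{4}$$

Define the bounded, nonnegative functions
$$r(t,s)=V(x(t))-[a(t-s),x(t)]+H(a(t-s)),\qquad\Lambda(t)=\int_0^\infty r(t,s)\psi(s)\,ds .$$
For $\sigma>0$,
$$\int_0^\sigma r(t,s)\,ds=\sigma V(x(t))-\Big[\int_{t-\sigma}^ta,\ x(t)\Big]+\int_{t-\sigma}^tH(a).$$
This is Lipschitz in $t$. By (3), its derivative is
$$\Big[\int_0^\sigma\big(a(t)-a(t-s)\big)ds,\ \dot x(t)\Big]-r(t,\sigma).$$
Integrate over $t\in[t_0,t_1]$ and against $\nu(d\sigma)$ over $\sigma>\sigma_0$, and let $\sigma_0\downarrow0$. By (4), the bracket converges boundedly to $[\dot x,\dot x]=0$. We obtain (2) in the form
$$\Lambda(t_1)-\Lambda(t_0)=-\int_{t_0}^{t_1}\!\int r(t,\sigma)\,\nu(d\sigma)\,dt .$$

Let $\bar r_n(s)=\int_{-n}^{1-n}r(t,s)\,dt$. Since $\Lambda$ is bounded, $\sum_n\int\bar r_n\,d\nu<\infty$. The substitution $t'=t-s$ shows that the $\bar r_n$ are uniformly Lipschitz, because $x$ is Lipschitz. They therefore tend to zero at every point of the support of $\nu$. Dominated convergence gives
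$$\int_{-n}^{1-n}\Lambda=\int\bar r_n\psi\to0 .$$
As $\Lambda$ is nonnegative and nonincreasing, it vanishes identically.

Thus $a(t-s)\in\mathcal B(x(t))$ for a.e. $s$ with $w(s)>0$. Averaging over $s$ gives $x(t)\in\mathcal B(x(t))$. ∎

### A.2 Proof of Theorem 3

Let $A$ be the payoff matrix of player 1, with entries bounded in absolute value by $\bar A$. Take $\mathcal K=\square(S)$, $H=0$ and $[a,x]=a_1^TAx_2-x_1^TAa_2$. Then $\mathcal B=BR$, and $V$ is the duality gap. By Lemma 8, every solution has $x(0)\in NE$. The rest of the proof uses only this consequence of convexity.

*Step 1. Bad periods are rare.* Call period $n$ *$\delta$-bad* if some player's action falls short of a best reply to $p_{-i}(n)$ by more than $\delta$. This requires a mistake, or a sample that misestimates some payoff by more than $\delta/2$. By Hoeffding's inequality, its probability given the past is at most
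$$\bar q=2\varepsilon+2(m_1+m_2)\exp\big(-k\delta^2/(8\bar A^2)\big).\tag{5}$$
A union bound over sets of periods then gives
$$\mathbb P(\text{at least }b\text{ of }M\text{ given periods are }\delta\text{-bad})\le2^M\bar q^{\,b}.\tag{6}$$

*Step 2. Compactness.* We claim that there is an integer $T$ with the following property. If $N\ge T$, and fewer than $N/T$ of the $TN$ periods before $n$ are $(1/T)$-bad, then $\operatorname{dist}(p(n),NE)<\eta$.

Otherwise, take a counterexample $(a^T,x^T)$ for each $T$, shifted so that period $n$ starts at time $0$. Along a subsequence, $a^T$ converges weak-$*$ in $L^\infty(-\infty,0)$ to some $\square(S)$-valued $a$. Then $x^T\to x=w*a$ locally uniformly. On each bounded interval,
$$\int\big(V(x^T)-[a^T,x^T]\big)=O(1/T).$$
So the nonnegative function $V(x)-[a,x]$ vanishes a.e., and $a$ is a solution. But $\operatorname{dist}(x(0),NE)\ge\eta$, a contradiction.

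By (6) with $\delta=1/T$, the probability in Definition 2 is at most $(2^T\bar q^{1/T})^N$. This is at most $e^{-N}$ for large $k$ and small $\varepsilon$. ∎

### A.3 Proof of Theorem 4

Identify a mixed strategy with its weight on strategy 1. The game has no pure equilibrium, so we may assume that player 1 strictly prefers to match and player 2 to mismatch. The expected reply map is $\rho(x)=(\rho_1(x_2),\rho_2(x_1))$, where
$$\rho_1(x_2)=\frac\varepsilon2+(1-\varepsilon)\sum_{j=0}^k\binom kjx_2^j(1-x_2)^{k-j}\phi_j,\qquad0=\phi_0\le\dots\le\phi_k=1 .$$
Hence $\rho_1'>0$ on $(0,1)$, and likewise $\rho_2'<0$. It follows that $\rho$ has a unique fixed point $x^*$, which is interior. On the box $\mathcal D=[0,1]^2-x^*$, write
$$f(z)=\rho(x^*+z)-x^*=(f_1(z_2),-f_2(z_1)).$$
Each $f_i$ is strictly increasing, with $f_i(0)=0$ and $f_i'(0)>0$.

*Step 1. The only solution of $z=w*f(z)$ on $(-\infty,0]$ is zero.* Take
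$$\mathcal K=f(\mathcal D),\qquad[a,z]=a_1z_2-a_2z_1,\qquad H(a)=\int_0^{a_1}f_1^{-1}+\int_0^{-a_2}f_2^{-1}.$$
Then $\mathcal B(z)=\{f(z)\}$ on $\mathcal D$. Lemma 8 gives $z=f(z)$, and comparing signs gives $z=0$. This argument applies to any continuous, strictly increasing $f_1,f_2$ that vanish at zero, on any compact box.

*Step 2. A linear error bound.* Write $\mathcal E(z)=z-w*f(z)$. We claim that there is $C_0$ such that every continuous $z:(-\infty,0]\to\mathcal D$ satisfies
$$\sup\|z\|\le C_0\sup\|\mathcal E(z)\|.$$
If not, after shifts in time there are paths $z^n$ and numbers $M_n\in(0,1]$ with
$$\sup\|z^n\|\le M_n\le2\|z^n(0)\|,\qquad\sup\|\mathcal E(z^n)\|\le M_n/n .$$
The functions $w*f(z^n)/M_n$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, $M_n\to M$ and $z^n/M_n\to z$ locally uniformly, with $z(0)\ne0$. The limit solves $z=w*f^M(z)$, where $f^M(z)=f(Mz)/M$ for $M>0$ and $f^0(z)=Df(0)z$. This contradicts Step 1.

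By the Arzelà–Ascoli theorem, for each $\eta$ there is therefore a $T'$ with the following property. If $z$ is $2w(0)$-Lipschitz and $\|\mathcal E(z)\|\le\eta/(2C_0)$ on $[t-T',t]$, then $\|z(t)\|<\eta$.

*Step 3. The noise.* For the learning process, put $z=x-x^*$. Then $\mathcal E(z)=w*(a-\rho(x))$ is $2w(0)$-Lipschitz, and for $t\ge0$,
$$\mathcal E(z)(t)=\sum_{n\ge0}c_n(t)\big(s(n)-\rho(p(n))\big)+O(1/N)+O\Big(\int_t^\infty w\Big).$$
The weights $c_n(t)$ are deterministic, lie in $[0,w(0)/N]$, and sum to at most one. By Azuma's inequality, the sum exceeds $\eta/(8C_0)$ in norm with probability at most $4e^{-K\eta^2N}$, where $K=1/(128C_0^2w(0))$.

Take a union bound over a fine grid in $[t-T',t]$, with size independent of $N$ and $t$. Step 2 then gives the theorem for large $t$ and $N$. The remaining values of $N$ are absorbed in $C$. ∎

### A.4 Proof of Proposition 7

Let $w=0$ on $(-\infty,0)$, let $w(0)=1$, and let
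$$w'(s)=-\tfrac54w(s)+\tfrac14w(s-1),\qquad s>0 .$$
Variation of constants shows that $w>0$. The function $-w'$ is positive on $(0,1)$, has right limit $\frac54e^{-5/4}-\frac14>0$ at $1$, and satisfies the same equation afterwards. So $w$ is decreasing. Integration gives $w(s)=1-\int_0^sw-\frac14\int_{s-1}^sw$, whence $\int w=1$. The curve is not convex, since
$$w''(1+)=\tfrac54\big(\tfrac54e^{-5/4}-\tfrac12\big)<0 .$$

A solution in a zero-sum game satisfies $\dot x(t)=a(t)-\frac54x(t)+\frac14x(t-1)$. By (3),
$$\tfrac d{dt}V(x(t))\le-\tfrac54V(x(t))+\tfrac14V(x(t-1)).$$
Integrating from $-\infty$ gives $\sup_tV(x(t))\le\frac15\sup_tV(x(t))$. The duality gap therefore vanishes, and the argument of A.2 shows that $w$ is stabilizing. The second assertion follows from Theorems 3 and 5. ∎

## Appendix B. Non-Convex Curves

Fix a non-convex curve $w$, and let $W(s)=\int_0^sw$. We first construct a robust chase on an infinite track (B.1–B.3), and then place it in a finite game (B.4).

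### B.1 A Polynomial That Detects Concavity

For a series $\chi(y)=\sum_{l\ge1}\chi_ly^l$, define
$$b^0(y)=3-y-\frac{(1-y)^3\chi(y)}{y},\qquad b^1(y)=3-y,$$
$$R(y)=4-y+(3-y)(1-y)\chi(y),\qquad\Gamma(h)=\sum_{q\ge0}(b^0_q+b^1_q)\,W((2q+1)h).$$
Here $b^i_q$ is the coefficient of $y^q$ in $b^i$. The zeros of $R$ will govern the stability of the chase, and $\Gamma<0$ will mean that $w$ feeds it.

**Lemma 9.** *There is a polynomial $\chi$ with nonnegative coefficients such that $R$ has no zero in $|y|\le1$ and $\Gamma(h_1)<0$ for some $h_1>0$.*

*Proof.* It suffices to find a series with summable nonnegative coefficients, since both properties survive truncation at a high degree.

Let $X$ be Poisson with mean $B$, and put $\pi_l=B^l/l!-\mathbb P(X\ge l)$. Then $\pi_0=0$, and $\pi_l\ge0$ because $\mathbb E\binom Xl=B^l/l!$. With $\pi(y)=\sum\pi_ly^l$, set
$$\chi(y)=\frac{4-y}{3-y}\,\pi(y).$$
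The first factor has nonnegative coefficients with sum $3/2$. Since $\sum_l\mathbb P(X\ge l)y^l=(1-ye^{B(y-1)})/(1-y)$,
$$R(y)=(4-y)\big(1+(1-y)\pi(y)\big)=(4-y)\big(1-(1-e^{-B})y\big)e^{By}.$$
This has no zero in the closed unit disc.

Next we choose $B$. There is a random variable $Y\in\{0,1,\dots\}$, independent of $X$ and with a law that does not depend on $B$, such that
$$\sum_l\big|\chi_l-\tfrac32e^B\,\mathbb P(X+Y=l)\big|=\tfrac32(B+1).$$
Moreover,
$$\Gamma(h)=6W(h)-2W(3h)+\sum_{l\ge1}\chi_l\Delta_l(h),$$
where $\Delta_l(h)$ is the third forward difference of $W$ at $(2l-1)h$ with step $2h$.

Since $w$ is right-continuous and not convex, there is a smooth $\phi\ge0$, compactly supported in $(0,\infty)$, with $\int w\phi''<0$. Put $I(r)=r^{-2}\int\phi''(s)w(rs)\,ds$. This function is continuous on $(0,\infty)$, is $O(r^{-2})$, and has $I(1)<0$.

Let $\Xi$ be a sum of three uniform variables on $[0,1]$, independent of each other and of $X,Y$. Then
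$$\int\phi(s)\Big(\frac Bs\Big)^3\Delta_l\Big(\frac s{2B}\Big)ds=\mathbb E\,I\Big(\frac{l-\frac12+\Xi}B\Big).$$
For smooth $w$ this follows from $\Delta_l(h)=(2h)^3\,\mathbb E\,w''(2h(l-\frac12+\Xi))$ and two integrations by parts. The general case follows by approximation.

The right side is $O(B^2)$, uniformly in $l\ge1$. So is the corresponding integral of $6W(h)-2W(3h)$. As $B\to\infty$, we have $(X+Y)/B\to1$ in probability, and $\mathbb P(X<B/2)$ is exponentially small. Therefore
$$e^{-B}\int\phi(s)\Big(\frac Bs\Big)^3\Gamma\Big(\frac s{2B}\Big)ds\longrightarrow\tfrac32I(1)<0 .$$
So $\Gamma$ takes a negative value when $B$ is large. ∎

Fix $\chi$ and $h_1$ as in the lemma. Choose $\kappa>0$ so small that
$$\Theta(h):=\Gamma(h)+6\kappa h^2$$
is negative at $h_1$. Since $\Gamma$ is bounded and continuous, there are $h_2>h^*>h_1$ with $\Theta(h_2)>0=\Theta(h^*)$.

For small $\theta>0$ we use the unnormalized curve
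$$v(s)=e^{-\kappa\theta s}+\theta w(s).$$
On bounded sets,
$$\Omega(s):=\int_0^sv=s+\theta\widetilde W(s)+O(\theta^2),\qquad\widetilde W(s):=W(s)-\kappa s^2/2 .$$
In B.2 and B.3, the constants in $O(\cdot)$ depend only on $w,\chi,\kappa,h_1,h_2$.

### B.2 Schedules on a Track

The even integers are the *positions* of player 1, and the odd integers are those of player 2. Superscripts on $b$ and $g$ are read modulo 2. On the even integers, define
$$g^0_0=1,\qquad g^0_{2l+2}=-\chi_l\ \ (l\ge1),\qquad g^0=0\ \text{ elsewhere},\qquad g^1_l=g^0_{-l}.$$
The payoff of position $j$ against an opposing position $i$ is
$$u(j,i)=g^j_{j-i-1}-g^j_{j-i+1}=-u(i,j).$$
It vanishes when $|j-i|$ exceeds some constant $\ell$. If $\chi$ were zero, a player would simply win 1 by being one step ahead.

A *path* assigns to each player, at each time, one of her positions or a blank. All payoffs against a blank are zero. Let $\sigma_-(t)$ be the entry of the opponent of the owner of $j$, and put
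$$U_j(t)=\int_0^\infty v(s)\,u(j,\sigma_-(t-s))\,ds,\qquad E_j=U_j-U_{j-2}.$$

A *schedule* is an increasing sequence $(t_j)_{j\le J}$, with gaps $\tau_j=t_j-t_{j-1}$. It describes the path on which the owner of $j$ moves from $j-2$ to $j$ at time $t_j$. Let $D_j$ be the value of $E_j(t_j)$ on this path.

The sequence $u(j,j-1-2q)-u(j-2,j-1-2q)$, $q\ge0$, has generating function $2-y+(1-y)^2\chi(y)$ for even $j$, and $2-y$ for odd $j$. Summation by parts gives $D_j=\sum_qb^j_q\,\Omega(t_j-t_{j-1-2q})$. For both parities,
$$\sum_qb^j_q=2,\qquad\sum_qb^j_q(2q+1)=0,\qquad\sum_qb^j_q(2q+1)^2=-6 .$$
Hence $\Theta(h)=\sum_q(b^0_q+b^1_q)\widetilde W((2q+1)h)$. For schedules with bounded gaps we also get
$$D_j=2t_j-\sum_qb^j_qt_{j-1-2q}+\theta\sum_qb^j_q\widetilde W(t_j-t_{j-1-2q})+O(\theta^2).\tag{7}$$

The *reference schedule* has $t_j=jh^*$ for even $j\le0$, and $t_j=jh^*+\theta\omega$ for odd $j<0$. The offset contributes $-2\theta\omega$ to (7) for even $j$, and $2\theta\omega$ for odd $j$. By the intermediate value theorem, we can choose $\omega=O(1)$ so that $D_j=0$ for even $j$. Since $\Theta(h^*)=0$, we then have $D_j=O(\theta^2)$ for odd $j$.

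A schedule is *admissible* if it extends the reference schedule and satisfies $\tau_j\le3h_2$ and $|D_j|\le\theta^{3/2}$ for all $j\le J$.

**Lemma 10.** *For small $\theta$, every admissible schedule satisfies, uniformly in $j$ and $J$,*
$$\tau_j-\tau_{j-1}=O(\theta),\qquad h_1-O(\theta)\le\tau_j\le h_2+O(\theta).$$

*Proof.* Put $e_j=2t_j-\sum_qb^j_qt_{j-1-2q}$. By (7), $e_j=O(\theta)$. Let $\bar h_q=(t_{2q}-t_{2q-2})/2$, and let $y$ act as the backward shift in $q$.

Substitute $2t_{2q+1}=(3-y)t_{2q}+e_{2q+1}$ into the definition of $e_{2q}$. Since $4-y(3-y)b^0(y)=(1-y)^2R(y)$, this gives
$$2R(y)(\bar h_q-\bar h_{q-1})=f_q:=2e_{2q}+\sum_rb^0_re_{2q-1-2r}.$$
By Lemma 9, $1/R(y)=\sum\gamma_iy^i$ has geometrically decaying coefficients. Their sum is $1/R(1)=1/3$. The sequence $\bar h_q-\bar h_{q-1}$ is bounded, so
$$\bar h_q-\bar h_{q-1}=\tfrac12\sum_{i\ge0}\gamma_if_{q-i}=O(\theta).$$
The equation for $t_{2q+1}$ gives $\tau_{2q+1}=\bar h_q+O(\theta)$. Then $\tau_{2q}=2\bar h_q-\tau_{2q-1}=\bar h_q+O(\theta)$. This proves the first claim.

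Now use the first claim in (7). Since $\widetilde W$ is locally Lipschitz,
$$f_{q-i}=-2\theta\,\Theta(\bar h_{q-1})+O\big(\theta^{3/2}+(i+1)\theta^2\big).$$
Therefore
$$\bar h_q-\bar h_{q-1}=-\tfrac\theta3\,\Theta(\bar h_{q-1})+O(\theta^{3/2}).$$
These steps are $O(\theta)$, positive near $h_1$, and negative near $h_2$. Starting from $h^*$, the sequence $\bar h_q$ therefore stays in $[h_1,h_2]$. ∎

In particular, all gaps lie in $[h_1/2,2h_2]$.

### B.3 Approximate Best Replies Follow a Schedule

Put $\delta=\theta^4$. A path on $(-\infty,t^*)$ is *accurate* if it has two properties:

- Before time $0$ it follows the reference schedule.
- From time $0$ on, each player occupies a position that maximizes $U_j(t)$ among her positions to within $\delta$, except at *exceptional* times. These have measure at most $\delta$ in each interval $[n,n+1)$.

For such a path and $j\ge1$, let $t_j$ be the first time $t\ge t_{j-1}$ with $E_j(t)\ge0$. Let $J(t)=\max\{j:t_j\le t\}$.

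**Lemma 11.** *Let $\theta$ be small, let the path be accurate, and let $t\in[0,t^*]$. Then $J=J(t)$ is finite, $(t_j)_{j\le J}$ is admissible, and $t-t_J\le2h_2$. Each player has a position with $U_j(t)\ge h_1/2$, while $U_j(t)\le h_1/4$ whenever $|j-J|>2$.*

*Proof.* We use induction on $J$. Suppose that $(t_j)_{j\le J}$ is admissible, that $E_J(t_J)=0$, and that the path deviates from this schedule for time at most $\theta^3$ in each $[t_{j-1},t_j)$, $j\le J$. This holds for $J=0$.

Put $\tau=\tau_J$. Let $t'\le\min(t^*,t_J+3\tau/2)$ be maximal such that, on $[t_J,t')$, we have $E_{J+1}<0$ and the path deviates from the positions $J-1,J$ for time at most $\theta^3$.

*Step 1. Payoffs on $[t_J,t']$.* The deviations have total $v$-weight $O(\theta^3/\theta)$. So every $U_j$ is within $O(\theta^2)$ of its value under the schedule.

Let $i\in\{J-1,J\}$ be the opponent's scheduled position. Let $z_{i-2q}$ be the $v$-weight of position $i-2q$ under the schedule. The curve $v$ varies by $O(\theta)$ on intervals of bounded length. So Lemma 10 gives, uniformly in $q\ge1$,
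$$z_i=t-t_i+O(\theta),\qquad z_{i-2}=2\tau+O(\theta),\qquad z_{i-2q-2}-z_{i-2q}=O(\theta).$$
Summation by parts now gives, uniformly in $j$,
$$U_j(t)=(t-t_i)\,g^j_{j-i-1}+\big(2\tau-(t-t_i)\big)\,g^j_{j-i+1}+O(\theta).\tag{8}$$
In particular,
$$E_J(t)=2(t-t_J)+O(\theta),\qquad E_{J+1}(t)=2(t-t_J-\tau)+O(\theta).\tag{9}$$

Thus $t'\le t_J+\tau+O(\theta)$, and both coefficients in (8) are at least $-O(\theta)$. Since $g^j_l\le0$ for $l\ne0$, positions other than $i\pm1$ earn at most $O(\theta)$. The better of $i\pm1$ earns at least $\tau-O(\theta)$. This proves the payoff bounds on $[t_J,t']$.

*Step 2. Deviations are short.* At non-exceptional times only two deviations are possible. One player may stay at $J-2$, which requires $E_J\le\delta$. The other may move to $J+1$, which requires $E_{J+1}\ge-\delta$. By (9), the first can happen only before $t_J+\tau/2$, and the second only after that time.

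For $j\in\{J,J+1\}$, split $E_j$ according to the two terms of $v$. The part from $\theta w$ has size and Lipschitz constant $O(\theta)$. The exponential part is then $O(1)$ by (9). Differentiating it gives
$$\dot E_j=u(j,\sigma_-)-u(j-2,\sigma_-)+O(\theta)\quad\text{a.e.}$$
This is always $O(1)$, and equals $2+O(\theta)$ when the opponent is at $j-1$.

So at non-exceptional times, $\dot E_J\ge1$ before $t_J+\tau/2$, and $\dot E_{J+1}\ge1$ afterwards. Since $E_J(t_J)=0$, the first deviation occurs only within $O(\delta)$ of $t_J$. Since $E_{J+1}(t')\le0$, the second occurs only within $O(\delta)$ of $t'$. The total deviation is $O(\delta)<\theta^3$.

*Step 3. The next move.* By maximality, either $t'=t^*$ or $E_{J+1}(t')=0$. In the second case $t'=t_{J+1}$, with $\tau_{J+1}=\tau+O(\theta)$ and $D_{J+1}=O(\theta^2)$. The induction hypothesis then holds for $J+1$. ∎

### B.4 Proof of Theorem 5

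Fix a small $\theta$, and let $Z=\int v$. The curve $v/Z$ is a blend of $w$ with $\vartheta=\theta/Z$, which is as small as we like. We multiply expected payoffs by $Z$, so that they are integrals against $v$. Bad periods are defined as in A.2, in these units.

*Step 1. The game.* Choose, in this order:

- a small $\zeta>0$, and then a much smaller $\xi>0$;
- an integer $T\ge1$ with $\int_T^\infty v\le\xi$, and an integer $Q\ge2T/h_1+\ell+4$;
- a large integer $L$, and an even integer $P>L+5Q$.

Then let $k$ and $N$ be large, and let $\varepsilon=e^{-k}$. From now on, constants in $O(\cdot)$ may depend on $\theta$, but on none of these choices. Put
$$\alpha_j=\exp\big(-\xi(L-j)^+/Q\big),\qquad\alpha=\alpha_0 .$$
Note that $\alpha\to0$ as $L\to\infty$.

The strategies are:

- a *main* strategy with stake 1 for each position modulo $P$;
- a *side* strategy with stake $\alpha_j$ for each position $-Q\le j\le L$;
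- a *decoy* $d_j$ for each $-Q\le j\le0$, which belongs to the opponent of the owner of $j$;
- a strategy $o$ for each player.

Main and side strategies are called *track strategies*. A track strategy at $j$ earns, against one at $i$, the amount $\sum_{r\in\mathbb Z}u(j,i+rP)$ times the smaller of the two stakes. This is multiplied by $1-\zeta$ if one is main and the other is side. The side strategy $j$ wins 1 against $d_j$. The strategy $o$ wins $\alpha^2$ against everything except $o$. The game is zero-sum, and all remaining payoffs are zero.

Payoffs are bounded by $\bar A=\max(1,\max|u|)$, which does not depend on $L$. The profile $\hat x=(o,o)$ is a strict equilibrium. It is the only equilibrium, because equilibria of zero-sum games are interchangeable. Put
$$\eta=\alpha^2,\qquad\mathcal N=\{p:\|p-\hat x\|\le\eta\},\qquad c=\frac{\xi^3}{32Z^2\bar A^2}.$$

*Step 2. Starting the chase is cheap.* Start at time $-T-1$ from any history with $p\in\mathcal N$. Since $v$ is nonincreasing, the records in this history other than $o$ never again have total sampling probability above $\alpha^2$. In this step, $C$ denotes constants that may depend on $T$ and $Q$, but not on $L$, $k$ or $N$.

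During $[-T-1,-T)$, require that each decoy is played by mistake in $\lceil\alpha^2N\rceil$ prescribed periods. In her other periods, require that each player samples only $o$ and replies with $o$. This has probability at least
$$\Big(\frac{\varepsilon}{m_1+m_2}\Big)^{C\alpha^2N}\big((1-\varepsilon)(1-C\alpha^2)^k\big)^{2N}.$$

During $[-T,0)$, require that the players follow the reference schedule, rounded to whole periods, with side strategies. Call $o$ and the side strategies with $j\le0$ *harmless*. While the requirement is met, each decoy has sampling probability at least $\alpha^2/C$, and the harmless strategies together have at least $1-C\alpha^2$.

Suppose that the first $\lceil3\bar A\alpha k\rceil$ draws of a sample are $d_j$ and that the others are harmless. Against this sample, the side strategy $j$ earns at least $2\bar A\alpha$ on average, and every other strategy earns at most $\bar A\alpha$. So each required action has conditional probability at least
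$$(1-\varepsilon)\,(\alpha^2/C)^{4\bar A\alpha k}\,(1-C\alpha^2)^k .$$

Altogether, the requirements are met with probability at least $\exp(-C\alpha\log(1/\alpha)\,kN)$. For large $L$, this is at least $e^{-ckN}$.

*Step 3. The chase lasts.* Let $T_1\ge2h_2(L+2Q+1)$ be an integer, and let $M=\lfloor e^{3ckN}/2\rfloor$. Let $\mathcal G$ be the event that no period in $[0,T_1)$ is $\xi\alpha$-bad, and that each interval $[n,n+1)\subset[T_1,M)$ contains fewer than $\xi N$ periods that are $\xi$-bad.

By (5), the first condition has probability at least $2^{-N}$ for large $k$. By (5) and (6), the second fails in a given interval with conditional probability at most $e^{-3ckN}$. Hence $\mathcal G$ has conditional probability at least $2^{-N-1}$.

Assume the requirements of Step 2 and $\mathcal G$. We prove the following by induction over the periods in $[0,M)$, where $t$ denotes the start of the period.

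1. In a period that is not $\xi$-bad, both players use track strategies. Their positions have representatives modulo $P$ within 2 of $J(t)$.
2. These are side strategies if $J(t)\le L-2$, and main strategies if $J(t)\ge L+2Q$.
3. The path formed by these representatives is accurate. Here we put blanks in the $\xi$-bad periods and use the reference schedule before time 0.

Suppose that this holds before $t$, and write $J=J(t)$. By Lemma 11, $t\le2h_2(J+1)$. So no $\xi\alpha$-bad period occurs while $J<L+2Q$.

We first discard the small contributions to the expected payoff of a track strategy. For large $L$ and $N$, the records of $o$, the decoys, the initial history and the rounding contribute $O(\xi\alpha)$. The track strategies played since time $-T$ have stakes $O(\alpha_J)$, so those older than $T$ contribute $O(\xi\alpha_J)$. Bad periods contribute $O(\xi)$, and occur only when $\alpha_J=1$.

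Up to $O(\xi\alpha_J)$, the payoff therefore comes from *recent play*, meaning the periods in $[t-T,t)$ that are not $\xi$-bad or that lie before time 0. The same holds for $U_j(t)$, up to $O(\xi)$.

Recent positions lie in $[J-Q+\ell,J+2]$. Call a track strategy *near* if its position has a representative $j$ with $|j-J|\le Q$. All other strategies, including $o$ and the decoys, earn at most $O(\xi\alpha_J)$. If $J<L+2Q$, then the representative of a near side strategy is its own index, because $P>L+5Q$. There are three cases.

- *$J\le L-2$.* Recent play uses side strategies with stakes $\alpha_J(1+O(\xi))$. A near side strategy earns $\alpha_J(U_j+O(\xi))$. A near main strategy earns $\alpha_J((1-\zeta)U_j+O(\xi))$. Side strategies exist at all positions within 2 of $J$.

- *$L-2<J<L+2Q$.* Recent and near strategies have stakes $1-O(\xi)$. Every near strategy earns $U_j+O(\zeta)$.

- *$J\ge L+2Q$.* Recent play uses main strategies. This follows from the induction hypothesis, since positions in $[L+Q,L+2Q+2]$ have no side strategy. A near main strategy earns $U_j+O(\xi)$. A near side strategy earns at most $(1-\zeta)U_j^++O(\xi)$.

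By Lemma 11, each player's largest $U_j$ is at least $h_1/2$, while $U_j\le h_1/4$ if $|j-J|>2$. Since $\xi$ is much smaller than $\zeta$, claims 1 and 2 follow. Moreover, the chosen position maximizes $U_j(t)$ to within $O(\zeta)$. During one period every $U_j$ changes by $O(1/N)$. Claim 3 follows once $\zeta$ and $1/N$ are small compared with $\delta$. This completes the induction.

At each time in $[0,M]$, at least half of the preceding unit of time was thus spent on track strategies. Their sampling probability is at least $v(1)/(2Z)>\eta$. So the state is outside $\mathcal N$ throughout $[0,M]$.

*Step 4. The invariant distribution.* Run the process from an invariant law. Let $F_n$ be the event that $p(n)\in\mathcal N$ and that $p(n')\notin\mathcal N$ for all $n'$ with $n+(T+1)N\le n'\le n+MN$. By Steps 2 and 3,
$$\mathbb P(F_n)\ge\mu(\mathcal N)\,2^{-N-1}e^{-ckN}.$$
Among $MN$ consecutive events $F_n$, at most $(T+1)N$ can occur. By stationarity, $\mathbb P(F_n)\le(T+1)/M$. For large $k$ we conclude that
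$$\mu(\mathcal N)\le8(T+1)\,2^Ne^{-2ckN}\le e^{-ckN}.\qquad∎$$
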